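# Instance Optimal Sum Estimation Using Weighted Sampling Without Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard sublinear algorithms for estimating a sum from weighted samples rely on seeing some element twice. We study the problem when the oracle never repeats an element. We determine the optimal error, up to absolute constants, on every instance and at every confidence level. A single estimator attains it, and the lower bound holds even for algorithms tailored to the instance. When the sampling distribution $p$ has no large atoms, the sample complexity is $\Theta\big((\ln(1/\delta)/(\epsilon^2(\|p\|_3^3-\|p\|_2^4)))^{1/3}\big)$. For example, weights in $\{1,2\}$ in equal numbers need $\Theta((n/\epsilon)^{2/3})$ samples at constant confidence, while equal weights need $\Theta(n)$.

## 1 Introduction

Consider a set $A$ of $n$ elements with positive weights $w_a$, where $n$ is unknown. Write $W=\sum_a w_a$ and $p_a=w_a/W$. Independent samples from $p$, each revealing an element and its weight, suffice to estimate $W$ in sublinear time [MPX07, BT24]. Bhattacharya, Mondal and Pradhan [BMP26] relate the cost on a given instance to $1/\|p\|_2$, the waiting time for the first collision.

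Many weighted samplers never produce a collision. A feed suppresses items that it has already shown, a survey does not interview a person twice, and an oil field is discovered only once. This suggests the following problem.

**Definition 1.1** (Sum estimation without replacement). A query returns a pair $(a,w_a)$, where $a$ is chosen among the elements not yet returned with probability proportional to its weight. If none is left, the oracle says so. An output $\widehat W$ is an $(\epsilon,\delta)$-estimate if $\Pr[|\widehat W-W|>\epsilon W]\le\delta$.

> **Sum Estimation without collisions.** On which instances can $W$ be estimated from few samples when no element is repeated, and what replaces the $\ell_2$ norm?

We answer this for all instances. Throughout, $0<\delta\le1/3$ and $\lambda=\ln(1/\delta)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. For $t>0$, define
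$$N(t)=\sum_a(1-e^{-w_at}),\qquad R(t)=\sum_aw_ae^{-w_at},\qquad V(t)=\sum_a\frac{w_a^2}{e^{w_at}-1},$$
$$I(t)=\frac1{V(t)}-\int_0^t\frac{ds}{R(s)},\qquad \operatorname{err}(t)=\frac\lambda t+\min\Big\{R(t),\sqrt{\lambda/I(t)}\Big\}.$$

One should think of $N(t)$ as a number of samples, of $R(t)$ as the weight they miss, and of $I(t)$ as the information about $W$ in their *order*. We will see that $I$ is nonnegative and nondecreasing, and that it vanishes exactly when all weights are equal. In that case we read $\lambda/0$ as $\infty$.

**Theorem 1.1** (Upper bound for Sum Estimation). There is an estimator, given only $\delta$ and the answers to $m$ queries, with the following property. For every instance and every $t$ with $m\ge C(N(t)+\lambda)$, it satisfies $|\widehat W-W|\le C\operatorname{err}(t)$ with probability at least $1-\delta$.

An algorithm can always guess the answer for one fixed instance, so a lower bound must also involve nearby instances. Call $A'$ a *$t$-neighbor* of $A$ if it arises by deleting elements, or by inserting one element of weight at most $\operatorname{err}_A(t)$, and if
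$$N_{A'}(t)\le N_A(t)+1,\qquad \operatorname{err}_{A'}(t)\le3\operatorname{err}_A(t).$$
Theorem 1.1 gives the same guarantee, up to constants, on $A$ and on all its $t$-neighbors. No algorithm does better.

**Theorem 1.2** (Lower bound for Sum Estimation). Fix any $A$, any $t>0$, and $0\le m\le cN(t)-\lambda$. Suppose that on $A$, with probability at least $1-\delta$, an algorithm halts within $m$ queries and has error at most $c\operatorname{err}_A(t)$. Then on some $t$-neighbor of $A$, its error exceeds $c\operatorname{err}_A(t)$ with probability greater than $\delta$. The algorithm may depend on all labels and weights of $A$.

Thus an $(\epsilon,\delta)$-estimate costs $N(t)$ samples, where $t$ solves $\operatorname{err}(t)=\epsilon W$. This holds up to constant factors in $\epsilon$ and in the sample size, and an additive $O(\lambda)$. For flat distributions the answer can be written in terms of norms.

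**Corollary 1.3** (The $\ell_3$ norm). Let $D=\|p\|_3^3-\|p\|_2^4>0$ and $M=(\lambda/(\epsilon^2D))^{1/3}$. Suppose that $\epsilon\le c$ and $M\|p\|_\infty\le c$. Then $O(M)$ queries give an $(\epsilon,\delta)$-estimate on $A$. An algorithm that gives $(\epsilon,\delta)$-estimates on all instances needs $\Omega(M)$ queries to be finished and correct on $A$ with probability $1-\delta$.

For example, suppose half the weights are $1$ and half are $2$. Then $D=\Theta(n^{-2})$, and the cost is $\Theta((n/\epsilon)^{2/3}\lambda^{1/3})$ for $C\sqrt{\lambda/n}\le\epsilon\le c$. For unit weights, Theorem 1.2 with $t=1$ gives $\Omega(n)$ at small constant $\epsilon$ and constant $\delta$.

Theorem 1.1 takes the number of queries as given. We can also decide when to stop, provided that the order becomes informative before nearly all the weight has been collected.

**Theorem 1.4** (Stopping rule). There is an algorithm, given only $\epsilon\in(0,1)$ and $\delta$, that returns an $(\epsilon,\delta)$-estimate on every instance. Suppose that
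$$I(t)\ge \frac{C\big(\lambda+\ln\ln(3+N(t))\big)}{(\epsilon W)^2},$$
and that $R(t')\ge\epsilon W$ for some $t'$ with $N(t')\ge15N(t)$. Then the algorithm halts within $30N(t)+4$ queries with probability at least $1-\delta$.

Section 7.2 shows that no stopping rule can match Theorem 1.1 on all instances.

## 2 Technical overview

Heavy elements tend to appear early, and this tendency is stronger when little weight remains unseen. Given the *set* of sampled elements, the law of their order depends on only one unknown number, the unseen weight. Our estimator returns the smallest value of $W$ whose conditional likelihood is not much below the maximum.

We do not assume that this likelihood is concave or unimodal. Instead, we construct a coupling in which decreasing the unseen weight only moves heavier elements ahead of lighter ones. The coupling gives a maximal inequality for the likelihood at every sample size. It then suffices to distinguish $W$ from the two values $W\pm\Delta$. Two rank tests do this, one for moderate weights and one for heavy weights. The tests depend on the instance, but they appear only in the analysis.

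For the lower bound we delete elements at random, with probabilities chosen so that the law of the sampled set stays the same. Only the order can reveal the deletion. We represent the order by arrival times and reparametrize time, which does not affect the order. For a suitable reparametrization the Fisher information has a closed form, and this is where $I(t)$ comes from.

## 3 Related works

With replacement, sum estimation was introduced by Motwani, Panigrahy and Xu [MPX07]. Beretta and Tětek [BT24] proved the worst-case bound $\Theta(\sqrt n/\epsilon)$ for known $n$. Bhattacharya, Mondal and Pradhan [BMP26] give bounds in terms of $\|p\|_2$, with a lower bound for instances having constantly many distinct weights. Fan and Shin [FS26] give tight bounds for graph degrees in terms of the matching number. When restricted to weighted samples, all these algorithms use repeated elements. Bottom-$k$ sketches [CK08] sample without replacement but retain random ranks, which our oracle does not reveal.

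In statistics our oracle is called *successive sampling*. The closest earlier work is by Bickel, Nair and Wang [BNW92]. They showed that the order permits inference when the population size is unknown, and they developed the large-sample theory of the maximum likelihood estimator. See also Gordon [Gor93]. Handcock, Gile and Mar [HGM12] use the order within a Bayesian model for the weights. Conditioning on the unordered sample appears in [Mur57, AK86], and the exponential representation in [Gor83]. These ideas are not ours. Our contribution is matching finite-sample bounds for arbitrary weights, including the sublinear regime.

Our notion of optimality is close to the neighborhood optimality of [DLSV23]. Instance optimal stopping rules for independent samples are studied in [NRTT24]. The proof of Lemma 5.2 follows the maximal inequality for demimartingales of Newman and Wright [NW82].

## 4 Preliminaries

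Give each element an independent exponential clock $T_a$ of rate $w_a$. By memorylessness, the oracle lists the elements in increasing order of $T_a$. Let $S(t)=\{a:T_a\le t\}$, let $S_m$ be the set of the first $m$ elements, and write $w(S)=\sum_{a\in S}w_a$.

**Lemma 4.1** (Bernstein and McDiarmid inequalities [BLM13]).

(a) Let $X$ be a sum of independent variables in $[0,b]$ with $\operatorname{Var}X\le b\mu$, which holds if $\mathbb EX\le\mu$. For $0<\gamma\le1$, we have $\Pr[|X-\mathbb EX|\ge\gamma\mu]\le2e^{-\gamma^2\mu/(3b)}$.

(b) Let $Y$ be a function of independent variables that changes by at most $d_i$ when the $i$th variable changes. Then $\Pr[|Y-\mathbb EY|\ge y]\le2e^{-2y^2/\sum_i d_i^2}$.

**Fact 4.1.** The affinity $\operatorname{aff}(P,Q)=\int\sqrt{dP\,dQ}$ is multiplicative over products and does not decrease under processing. For every test $E$, possibly randomized,
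$$P(E^c)+Q(E)\ge1-\sqrt{1-\operatorname{aff}(P,Q)^2}.$$
If $\operatorname{aff}(P,Q)^2\ge\delta^{1/100}$, the right side is at least $2.5\delta$.

The last assertion amounts to $5\delta^{0.99}(1-1.25\delta)\le1$. The left side increases on $(0,1/3]$ and is below $0.99$ at $1/3$.

**Fact 4.2.** For $y>0$, the function $\phi(y)=y/(1-e^{-y})$ satisfies $1\le\phi(y)\le1+y$ and $1/2\le\phi'(y)\le1$.

**Lemma 4.2.** Put $\mu_a=w_ae^{-w_at}$ and $\phi_a=\phi(w_at)/t$. Then $I(0+)=0$ and
$$I'(t)=\frac{\sum_{\{a,b\}}\mu_a\mu_b(\phi_a-\phi_b)^2}{R(t)V(t)^2}.\tag{1}$$
Moreover, for every real $z$,
$$V(t)\ge \frac{R(t)}t,\qquad I(t)\le\frac t{R(t)},\qquad I'(t)\le\frac{t^2}{R(t)^2}\sum_a\mu_a(w_a-z)^2.\tag{2}$$

*Proof.* We have $R=\sum\mu_a$, $V=\sum\mu_a\phi_a$ and $-V'=\sum\mu_a\phi_a^2$. Substituting in $I'=-V'/V^2-1/R$ gives (1). Since $\phi_a\ge1/t$, we get the first two bounds in (2), and also $I(0+)=0$. Finally, $|\phi_a-\phi_b|\le|w_a-w_b|$, so the numerator in (1) is at most $R\sum_a\mu_a(w_a-z)^2$. ∎

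In particular, $\operatorname{err}$ is decreasing. Call $t$ *regular* if $R(t/4)\le16R(2t)$. Passing to a regular time changes the sample size by only a constant factor.

**Lemma 4.3.** Let $t>0$.

(a) Either $n\le15N(t)$, or some regular $s\ge t$ has $N(s)\le15N(t)$.

(b) Some regular $s\le t$ has $N(s)\ge N(t)/30$.

*Proof.* The function $N$ is concave with $N(0)=0$ and $N'=R$, so $sR(s)\le N(s)$. Suppose that $t,8t,\dots,8^{i-1}t$ are irregular, and put $s_j=8^jt/4$. Then $s_{j+1}R(s_{j+1})\le s_jR(s_j)/2$ for $j<i$. Hence
$$N(8^it)\le N(s_{i+1})\le N(s_0)+\sum_{j=0}^i7s_jR(s_j)\le15N(t/4).$$
For (a), take the first regular $8^it$, or let $i\to\infty$ if there is none.

For (b), all sufficiently small times are regular, so there is a largest regular $s$ of the form $8^{-i}t$ with $i\ge0$. If $s<t$, the display applied from $8s$ gives $N(t)\le15N(2s)\le30N(s)$. ∎

**Normalization.** Multiplying weights by a factor and dividing time by that factor preserves $N$, and multiplies $R$, $I^{-1/2}$ and $\operatorname{err}$ by it. We may therefore move a given regular time to $1$. We then write
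$$L=R(1),\qquad J=L^2I(1)\le L,$$
and call $a$ *light* if $w_a\le5$. We have
$$\frac L{16}\le R(s)\le16L\ \text{ for } \tfrac14\le s\le2,\qquad \sum_{a\text{ light}}w_a\ge\frac L2,\qquad V(1)\le CL.\tag{3}$$
The first bound follows from regularity. The second holds because the other elements contribute at most $e^{-15/4}R(1/4)<L/2$ to $R(1)$. The third follows from $V(1)\le\sum_a w_a(1+w_a)e^{-w_a}\le CR(1/4)$.

## 5 Algorithm for Sum Estimation

For an ordering $\sigma=(a_1,\dots,a_m)$ of a set $S$, let $U_j(\sigma)=w_{a_j}+\dots+w_{a_m}$. For $r\ge0$, define a distribution on the orderings of $S$ by
$$P_{S,r}(\sigma)\ \propto\ \prod_{j=1}^m\frac1{r+U_j(\sigma)}.$$
The oracle returns $\sigma$ with probability $\prod_jw_{a_j}/(r+U_j)$, where $r=W-w(S)$. So $P_{S,r}$ is the conditional law of the order given $S_m=S$. The algorithm keeps the candidate totals under which the observed order is reasonably likely. We count queries only.

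**Algorithm 1: OrderEstimator$(m,\delta)$**

1. Make $m$ queries. If the oracle reports that nothing is left, return the exact sum as both $\underline W$ and $\overline W$.
2. Let $\sigma$ be the observed order. For $x\ge w(S_m)$, put $\ell_m(x)=P_{S_m,\,x-w(S_m)}(\sigma)$.
3. Put $\delta_0=\delta/10$ and $\mathcal C=\{x:\ell_m(x)\ge\delta_0\sup_y\ell_m(y)\}$.
4. Return $\underline W=\inf\mathcal C$ and $\overline W=\sup\mathcal C$. The estimate is $\widehat W=\underline W$.

The set $\mathcal C$ is nonempty, and $\overline W$ may be infinite.

**Claim 5.1.** There is an absolute constant $C_0\ge1$ such that the following hold.

(a) For every instance and every $m$, we have $\Pr[\underline W\le W\le\overline W]\ge1-\delta/5$.

(b) Suppose that $t$ is regular, $R(t)^2I(t)\ge C_0\lambda$, and $m\ge N(t)+2$. With probability at least $1-\delta$, both $\underline W$ and $\overline W$ are within $C\sqrt{\lambda/I(t)}$ of $W$.

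We prove the claim through four lemmas and then deduce Theorem 1.1. The claim is immediate if $m>n$, so assume $m\le n$.

Let $Q_{S,\theta}$ be the law of the order of independent times $(T_a)_{a\in S}$ on $[0,\theta]$ with distribution functions
$$F_{a,\theta}(s)=\frac{1-e^{-w_as}}{1-e^{-w_a\theta}}$$
and densities $f_{a,\theta}$. Suppose the elements outside $S$ have total weight $r>0$. Their first clock $\Theta$ is exponential with rate $r$. Conditioning on all clocks in $S$ being smaller than $\Theta$ gives
$$P_{S,r}=\int_0^\infty Q_{S,\theta}\,g_{S,r}(\theta)\,d\theta,\qquad g_{S,r}(\theta)\ \propto\ e^{-r\theta}\prod_{a\in S}(1-e^{-w_a\theta}),\tag{4}$$
where $g_{S,r}$ is the conditional density of $\Theta$.

Write $\sigma\preceq\sigma'$ if, whenever $w_a>w_b$ and $a$ precedes $b$ in $\sigma$, it also precedes $b$ in $\sigma'$. The words *increasing* and *decreasing*, applied to events and functions of an ordering, refer to $\preceq$.

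**Lemma 5.1** (Monotonicity). For an increasing event $E$, the probability $Q_{S,\theta}(E)$ is nondecreasing in $\theta$, and $P_{S,r}(E)$ is nonincreasing in $r$. For $r'<r$, the ratio $P_{S,r'}/P_{S,r}$ is an increasing function.

*Proof.* Take independent uniform variables $\xi_a$ and set $T_a(\theta)=F_{a,\theta}^{-1}(\xi_a)$. Direct differentiation gives
$$\partial_\theta F_{a,\theta}=-f_{a,\theta}\,v_a,\qquad\text{where } v_a(s)=\frac{e^{w_as}-1}{e^{w_a\theta}-1}.$$
Thus $T_a'(\theta)=v_a(T_a(\theta))$. For $0<s<\theta$, Fact 4.2 gives
$$\frac{\partial\ln v_a(s)}{\partial w_a}=\frac{\phi(w_as)-\phi(w_a\theta)}{w_a}\le-\frac{\theta-s}2.\tag{5}$$

Suppose $w_a>w_b$ and $T_a(\theta)<T_b(\theta)$. At a first later value of $\theta$ where the two times meet, the derivative of $T_b-T_a$ would be nonpositive. By (5) it is positive. Hence they never meet, which proves the assertion about $Q$.

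By (4), increasing $r$ tilts $g_{S,r}$ by a decreasing function of $\theta$, and so makes $\Theta$ stochastically smaller. This proves the assertion about $P$, with $r=0$ following by continuity.

Finally, let $\sigma\preceq\sigma'$, and let $X,X'$ be their prefixes of a common length. If $a\in X\setminus X'$ and $b\in X'\setminus X$, then $a$ precedes $b$ in $\sigma$ but not in $\sigma'$, so $w_a\le w_b$. Therefore $U_j(\sigma')\le U_j(\sigma)$ for all $j$. The ratio is proportional to $\prod_j(r+U_j)/(r'+U_j)$, which decreases in each $U_j$. ∎

**Lemma 5.2** (Maximal inequality). Fix $S$, $r_0\ge0$ and $K\ge1$, and write $P_r=P_{S,r}$. Then
$$P_r\Big[\sup_{u\ge r_0}P_u(\sigma)>KP_{r_0}(\sigma)\Big]\le\frac1K\quad\text{for } r\le r_0,$$
$$P_r\Big[\sup_{0\le u\le r_0}P_u(\sigma)>KP_{r_0}(\sigma)\Big]\le\frac1K\quad\text{for } r\ge r_0.$$

*Proof.* Take $r_0<r_1<\dots<r_k$, and let $E_j$ be the event that $\max_{i\le j}P_{r_i}(\sigma)>KP_{r_0}(\sigma)$. Each $E_j$ is a decreasing event, and $E_0$ is empty. By Lemma 5.1,
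$$P_{r_j}(E_j)=P_{r_j}(E_{j-1})+P_{r_j}(E_j\setminus E_{j-1})\ge P_{r_{j-1}}(E_{j-1})+KP_{r_0}(E_j\setminus E_{j-1}).$$
Summing gives $1\ge KP_{r_0}(E_k)\ge KP_r(E_k)$. Since $P_u(\sigma)$ is continuous in $u$, letting the finite sets increase to a dense set proves the first bound. The second follows in the same way from $r_0>r_1>\dots>r_k$ and increasing events. ∎

Next we show that the order distinguishes nearby values of $\theta$. For $\theta<\theta'$, let
$$\operatorname{risk}(S;\theta,\theta')=\min_{E\text{ increasing}}\big(Q_{S,\theta}(E)+Q_{S,\theta'}(E^c)\big)\le1.$$
Enlarging $S$ cannot increase the risk, since a test may ignore elements.

**Lemma 5.3** (Separation). Suppose time $1$ is regular. Let $0<\eta\le1/8$ and $3/4\le\theta<\theta'=\theta+\eta\le2$. For $B=S(1/2)$,
$$\mathbb E\operatorname{risk}(B;\theta,\theta')\le Ce^{-c\eta^2J}.$$

*Proof.* Call $a$ *moderate* if $w_a\le64$ and *heavy* otherwise. Light elements are moderate. Choose a weighted median $z\le64$ of the moderate weights. By (3), the moderate elements with $w_a\le z$ have total weight at least $L/4$, and so do those with $w_a\ge z$.

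Let $u\ge0$ solve $\sum_{a\text{ heavy}}e^{-w_au}=uL$. At $u=1/4$ the left side is at most $R(1/4)/64\le L/4$, so the solution has $u\le1/4$. Put
$$J_1=\sum_{a\text{ moderate}}w_a(w_a-z)^2,\qquad J_2=uL.$$
The moderate elements have total weight at most $e^{64}L$, so $J_1,J_2\le CL$. Write $I(1)=I(2u)+\int_{2u}^1I'$. Using (2) and $R\ge L$ on $[0,1]$, we get
$$J\le2uL+J_1+\sum_{a\text{ heavy}}\int_{2u}^\infty w_a^3s^2e^{-w_as}ds\le C(J_1+J_2),$$
because each integral is at most $Ce^{-w_au}$. It now suffices to bound the expected risk by $Ce^{-c\eta^2J_i}$ for each $i\in\{1,2\}$. In each case we may assume that $\eta^2J_i$ exceeds a large constant.

*The test for $J_1$.* Let $B_1$ be the moderate part of $B$. Each moderate element belongs to it independently with probability $\Theta(w_a)$. By Bernstein's inequality, the following hold except with probability $Ce^{-cJ_1}$:

- $|B_1|\le CL$;
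- $\sum_{a\in B_1}(w_a-z)^2\ge cJ_1$;
- $B_1$ has at least $cL$ elements with $w_a\le z$, and at least $cL$ with $w_a\ge z$.

Fix such a set, and let $Z=\sum_{\{a,b\}\subseteq B_1}(w_a-w_b)^2$. Pairing each element with those on the opposite side of $z$ gives $Z\ge cLJ_1\ge c|B_1|J_1$. Consider the increasing statistic
$$Y=\sum_{a,b\in B_1:\ w_a>w_b}(w_a-w_b)\,\mathbf 1[T_a<T_b].$$
Differentiating $\int_0^\theta F_{a,\theta}f_{b,\theta}\,ds$ and integrating by parts gives, for moderate $w_a>w_b$ and all $\theta\in[3/4,2]$,
$$\frac d{d\theta}\Pr_\theta[T_a<T_b]=\int_0^\theta f_{a,\theta}f_{b,\theta}(v_b-v_a)\,ds\ge c(w_a-w_b).$$
For the inequality, the integrand is nonnegative by (5). On $[\theta/4,\theta/2]$, both $f$ and $v$ are at least $c$ for all weights up to $64$, so (5) bounds the integrand there from below by $c(w_a-w_b)$.

Hence $\mathbb E_{\theta'}Y-\mathbb E_\theta Y\ge c\eta Z$. Changing $T_a$ changes $Y$ by at most $d_a=\sum_{b\in B_1}|w_a-w_b|$, and $\sum_ad_a^2\le2|B_1|Z$ by Cauchy–Schwarz. By McDiarmid's inequality, comparing $Y$ with the midpoint of the two means has risk at most $Ce^{-c\eta^2Z/|B_1|}\le Ce^{-c\eta^2J_1}$.

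*The test for $J_2$.* Here the light elements measure time. For a heavy $a$, let $s_a$ be the smallest number $2^ju$, with integer $j\ge0$, that is at least $1/w_a$. Then
$$s_a\le1/4,\qquad w_as_a\ge1,\qquad e^{-w_as_a}\ge e^{-2}e^{-w_au}.$$
Let $B_2$ and $B_3$ be the light and heavy parts of $B$. Except with probability $Ce^{-cJ_2}$, we have $|B_2|\ge cL$ and $\sum_{a\in B_3}e^{-w_as_a}\ge cJ_2$. Fix such a set $B$.

For $s\le1/4$, let $\Lambda_\theta(s)=\sum_{b\in B_2}F_{b,\theta}(s)$. By concavity, this is at least $|B_2|s/\theta\ge csL$. Put $\alpha=10/(e^{10}-1)$ and $\rho=(\theta'/\theta)^{\alpha/2}$, so that $1+\alpha\eta/4\le\rho\le2$. For a light element,
$$\frac{\partial\ln F}{\partial\ln\theta}=-\frac{w_b\theta}{e^{w_b\theta}-1}\le-\alpha,\qquad \frac{\partial\ln F}{\partial\ln s}=\frac{w_bs}{e^{w_bs}-1}\le1.$$
It follows that $\sum_{b\in B_2}F_{b,\theta'}(\rho s)\le\Lambda_\theta(s)/\rho$. Set $k(s)=\Lambda_\theta(s)/\sqrt\rho$.

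By Bernstein's inequality, each of the following holds simultaneously for all $s=2^ju\le1/4$, except with probability $\sum_j2e^{-c\eta^22^jJ_2}\le Ce^{-c\eta^2J_2}$:

- under $\theta$, at least $k(s)$ elements of $B_2$ arrive by time $s$;
- under $\theta'$, fewer than $k(s)$ elements of $B_2$ arrive by time $\rho s$.

Let $X$ count the elements $a\in B_3$ that are preceded by at least $k(s_a)$ elements of $B_2$. This is a decreasing function of the order. On the respective events above,
$$X\ge X_1:=\#\{a\in B_3:T_a>s_a\}\ \text{ under }\theta,\qquad X\le X_2:=\#\{a\in B_3:T_a>\rho s_a\}\ \text{ under }\theta'.$$
Now
$$\Pr_\theta[T_a>s]=e^{-w_as}\cdot\frac{1-e^{-w_a(\theta-s)}}{1-e^{-w_a\theta}}.$$
The fraction decreases in $s$. At $s=s_a$ it is at least $1/2$, and its logarithmic derivative in $\theta$ is at most $64/(e^{32}-1)<\alpha/8$. Since $w_as_a(\rho-1)\ge\alpha\eta/4$, we obtain
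$$\mathbb E_{\theta'}X_2\le e^{-\alpha\eta/8}\,\mathbb E_\theta X_1,\qquad \mathbb E_\theta X_1\ge cJ_2.$$
Both $X_1$ and $X_2$ are sums of independent indicators. By Bernstein's inequality, the increasing event $\{X\le e^{-\alpha\eta/16}\mathbb E_\theta X_1\}$ has risk at most $Ce^{-c\eta^2J_2}$. ∎

We now pass from the hidden time $\theta$ to the total weight.

**Lemma 5.4.** Under the hypotheses of Claim 5.1(b), there is a deterministic $0<\Delta\le C\sqrt{\lambda/I(t)}$ such that, with probability at least $1-\delta_0$,
$$\ell_m(x)<\delta_0^2\,\ell_m(W)\quad\text{for each }x\in\{W-\Delta,W+\Delta\}\text{ with }x\ge w(S_m).$$

*Proof.* Normalize $t=1$. Put $\eta=\frac18\sqrt{C_0\lambda/J}\le1/8$ and $k=\lceil N(1)\rceil<m$. Let $\Theta$ be the $(k+1)$st smallest clock. Note that $\eta L\ge\eta J\ge C_0/8$, which we may take to be large.

*Typical sets.* For $s=1\pm\eta$, the variance of $|S(s)|$ is at most $sR(s)\le32L$, and its mean differs from $N(1)$ by at least $\eta L/16$. By Bernstein's inequality, $\Theta\in[1-\eta,1+\eta]$ except with probability $Ce^{-c\eta^2L}$. On this event, $S(1/2)\subseteq S_k\subseteq S(2)$.

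By (4),
$$-(\ln g_{S,r})''(\theta)=\sum_{a\in S}\frac{w_a^2e^{w_a\theta}}{(e^{w_a\theta}-1)^2}.$$
Each summand is positive, decreasing in $\theta$, and at most $\theta^{-2}$. For $S=S(2)$ and $\theta=1/2$, the sum has mean at most $\sum_a8w_ae^{-w_a/2}\phi(w_a/2)^2\le CR(1/4)$. It is therefore at most $C_1L$, for an absolute constant $C_1$, except with probability $2e^{-cL}$.

Combine these bounds with Lemma 5.3 and Markov's inequality. For some $\beta=Ce^{-c\eta^2J}\ge e^{-\eta^2L}$, with constants independent of $C_0$, the set $S=S_k$ and the number $r=W-w(S)$ satisfy the following except with probability $5\beta$:

1. $g_{S,r}$ gives mass at least $1-\beta$ to $[1-\eta,1+\eta]$;
2. $-(\ln g_{S,r})''\le C_1L$ on $[1/2,\infty)$;
3. $\operatorname{risk}(S;1+\eta,1+2\eta)\le\beta$ and $\operatorname{risk}(S;1-2\eta,1-\eta)\le\beta$.

Since $\eta^2J=C_0\lambda/64$, we can choose $C_0$ so that $15\beta^{1/4}\le\delta_0^2$.

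*Changing the unseen weight.* Fix such a set $S$. The mode of the log-concave density $g_{S,r}$ lies in $[1-3\eta,1+3\eta]$. Otherwise, an interval of length $2\eta$ adjacent to $[1-\eta,1+\eta]$ would also have mass above $1/2$. By property 2, $|(\ln g_{S,r})'|\le6C_1\eta L$ on $[1-3\eta,1+3\eta]$. Set
$$\Delta=(6C_1+1)\eta L\le C\sqrt{\lambda/I(1)}.$$

If $r>\Delta$, then $(\ln g_{S,r-\Delta})'\ge\eta L$ on $(0,1+3\eta]$. Comparing this density at $\theta$ and $\theta+\eta$ shows that it gives mass at most $e^{-\eta^2L}\le\beta$ to $(0,1+2\eta]$. In the same way, $g_{S,r+\Delta}$ gives mass at most $\beta$ to $[1-2\eta,\infty)$.

By (4), Lemma 5.1 and properties 1 and 3, for each positive $r'\in\{r-\Delta,r+\Delta\}$ there is an event $E$ with $P_{S,r}(E)\le2\beta$ and $P_{S,r'}(E^c)\le2\beta$. Consequently,
$$P_{S,r}\big[P_{S,r'}(\sigma)>\sqrt\beta\,P_{S,r}(\sigma)\big]\le2\beta+2\sqrt\beta.$$

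*From $k$ to $m$ samples.* For $x\ge w(S_m)>w(S_k)$, the product formula gives $\ell_m(x)=\ell_k(x)q(x)$. Here $q(x)$ is the probability of the observed last $m-k$ entries under $P_{S_m,\,x-w(S_m)}$. Given $S_m$, the ratio $q(x)/q(W)$ has mean $1$, so it exceeds $\beta^{-1/4}$ with probability at most $\beta^{1/4}$.

A union bound now gives $\ell_m(x)\le\beta^{1/4}\ell_m(W)$ for the required values of $x$, except with probability $15\beta^{1/4}\le\delta_0$. ∎

*Proof of Claim 5.1.* Condition on $S_m$ and apply both parts of Lemma 5.2 with $r=r_0=W-w(S_m)$ and $K=1/\delta_0$. This gives $W\in\mathcal C$ except with probability $2\delta_0$, which proves (a).

For (b), Lemma 5.2 gives $\sup_{x\ge W+\Delta}\ell_m(x)\le\ell_m(W+\Delta)/\delta_0$ except with probability $\delta_0$. On the event of Lemma 5.4, the right side is less than $\delta_0\ell_m(W)$. So no $x\ge W+\Delta$ belongs to $\mathcal C$. The same argument excludes all $x\le W-\Delta$, and there are no such candidates if $W-\Delta<w(S_m)$. The total failure probability is at most $3\delta_0$. ∎

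*Proof of Theorem 1.1.* If $m>n$, the output is exact. Otherwise $n>15N(t)$, so Lemma 4.3(a) gives a regular $s\ge t$ with $N(s)\le15N(t)$. Since $\operatorname{err}$ decreases, it suffices to bound the error by $C\operatorname{err}(s)$. Normalize $s=1$.

If $J\ge C_0\lambda$, then $\sqrt{\lambda/I(1)}\le L$, and Claim 5.1(b) gives the result.

If $J<C_0\lambda$, then $L+\lambda\le C\operatorname{err}(1)$. By Claim 5.1(a) and Bernstein's inequality, except with probability $3\delta_0$ we have $w(S_m)\le\widehat W\le W$ and $S(1)\subseteq S_m$. The error is then at most $U=\sum_aw_a\mathbf 1[T_a>1]$. Moreover,
$$\mathbb Ee^{U/2}\le\exp\Big(\sum_ae^{-w_a}(e^{w_a/2}-1)\Big)\le e^{R(1/2)/2}\le e^{8L}.$$
Hence $U\le16L+2\ln(1/\delta_0)\le C\operatorname{err}(1)$, except with probability $\delta_0$. ∎

## 6 Algorithm with a Stopping Rule

We double the sample size until the confidence interval is short.

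**Algorithm 2: StoppingEstimator$(\epsilon,\delta)$**

For $j=1,2,\dots$, extend the sample to $2^j$ queries, and apply Algorithm 1 to it with failure parameter $\delta/j^2$. If $\overline W\le(1+\epsilon)\underline W$, return $\underline W$.

*Proof of Theorem 1.4.* The algorithm halts at the latest when $2^j>n$. By Claim 5.1(a), all its intervals contain $W$ except with probability $\sum_j\delta/(5j^2)<\delta$. In that case the output is within $\epsilon W$ of $W$.

Under the additional hypotheses, $n>N(t')\ge15N(t)$. Lemma 4.3(a) gives a regular $s\ge t$ with $N(s)\le15N(t)$. Thus $s\le t'$, so $R(s)\ge\epsilon W$, and also $I(s)\ge I(t)$.

Let $j$ be least with $2^j\ge N(s)+2$. Then $2^j\le30N(t)+4$ and $\ln(j^2/\delta)=O(\lambda+\ln\ln(3+N(t)))$. If the constant in the theorem is large enough, Claim 5.1(b) applies at time $s$. It puts both endpoints within $\epsilon W/3$ of $W$ with probability at least $1-\delta$, and the stopping condition then holds. ∎

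## 7 Lower Bound for Sum Estimation

We first describe the random deletion. Suppose time $1$ is regular. For $\theta\in[1,2]$, keep each element independently with probability
$$\kappa_a(\theta)=\frac{1-e^{-w_a}}{1-e^{-w_a\theta}}\in[1/\theta,1].$$
Call the resulting instance $A'$, and let $S$ consist of its elements with $T_a\le\theta$. Each $a\in A$ belongs to $S$ independently with probability $1-e^{-w_a}$. So $S$ has the law of $S(1)$ for every $\theta$. Given $(A',S)$, its order has law $Q_{S,\theta}$.

**Lemma 7.1.** For $0<\eta\le c$,
$$\mathbb E\big[-\ln\operatorname{aff}(Q_{S,1},Q_{S,1+\eta})\big]\le C\eta^2L^2I(2).$$

*Proof.* Fix $\theta\in[1,2]$. Define $\widetilde R,\widetilde V,\widetilde I$ like $R,V,I$, but count element $a$ with the fixed multiplicity $\kappa_a=\kappa_a(\theta)\in[1/2,1]$. Formula (1) holds with $\kappa_a\mu_a$ in place of $\mu_a$, so $\widetilde I(\theta)\le8I(2)$. Put
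$$G=\int_0^\theta\frac{dy}{\widetilde R(y)},\qquad \psi_\theta(s)=\frac1G\int_0^s\frac{dy}{\widetilde R(y)}.$$
By (3), we have $G\ge c/L$, $\widetilde V(\theta)\le CL$, and $0\le\psi_\theta'\le C$ on $[0,\theta]$.

Now let $\theta$ vary, and define $\Phi_\theta$ by
$$\partial_\theta\Phi_\theta(y)=\psi_\theta(\Phi_\theta(y)),\qquad \Phi_1(y)=y.$$
The vector field is smooth, with $\psi_\theta(0)=0$ and $\psi_\theta(\theta)=1$. Hence $\Phi_\theta$ is an increasing diffeomorphism from $[0,1]$ onto $[0,\theta]$.

If the $T_a$ have densities $f_{a,\theta}$, then the variables $\Phi_\theta^{-1}(T_a)$ have the same order as the $T_a$. Their densities on $[0,1]$ are $q_{a,\theta}(y)=f_{a,\theta}(\Phi_\theta(y))\Phi_\theta'(y)$. Writing $s=\Phi_\theta(y)$, $\psi=\psi_\theta$ and $h_a=w_a/(e^{w_a\theta}-1)$, we have
$$\partial_\theta\ln q_{a,\theta}(y)=\psi'(s)-w_a\psi(s)-h_a.$$
The Fisher information of this family is therefore
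$$\mathcal F_a(\theta)=\int_0^\theta f_{a,\theta}\,(\psi'-w_a\psi-h_a)^2\,ds.$$
It is at most $C$, because $\psi'\le C$, $\psi(s)\le Cs$, $h_a\le1$ and $\mathbb E(w_aT_a)^2\le2$.

We compute its expected sum over $S$ exactly. Note that $(1-e^{-w_a})f_{a,\theta}(s)=\kappa_aw_ae^{-w_as}$. First,
$$\sum_a\kappa_a\int_0^\theta w_ae^{-w_as}(\psi'-w_a\psi)^2ds=\int_0^\theta\Big(\widetilde R\,\psi'^2+(\widetilde R'\psi^2)'\Big)ds=\frac1G+\widetilde R'(\theta).$$
Second,
$$\int_0^\theta w_ae^{-w_as}(\psi'-w_a\psi)\,ds=w_ae^{-w_a\theta}=h_a(1-e^{-w_a\theta}).$$
So the terms involving $h_a$ contribute $-\kappa_ah_aw_ae^{-w_a\theta}$. Together,
$$\sum_a(1-e^{-w_a})\mathcal F_a(\theta)=\frac1G-\sum_a\kappa_aw_ae^{-w_a\theta}(w_a+h_a)=\frac1G-\widetilde V(\theta)=\frac{\widetilde V(\theta)}G\,\widetilde I(\theta)\le CL^2I(2).\tag{6}$$

By Cauchy–Schwarz,
$$H_a^2:=\int_0^1\big(\sqrt{q_{a,1+\eta}}-\sqrt{q_{a,1}}\big)^2dy\le\frac\eta4\int_1^{1+\eta}\mathcal F_a(\theta)\,d\theta.$$
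For small $\eta$ this is at most $1$, so the affinity of the two densities is $1-H_a^2/2\ge e^{-H_a^2}$. Fact 4.1 gives $-\ln\operatorname{aff}(Q_{S,1},Q_{S,1+\eta})\le\sum_{a\in S}H_a^2$. Take expectations and use (6). ∎

*Proof of Theorem 1.2.* By Lemma 4.3(b) and concavity of $N$, there is a regular $s\le t/2$ with $N(s)\ge N(t)/60$. Normalize $s=1$, so that $t\ge2$. Write
$$\mathcal E=\operatorname{err}_A(t),\qquad \Gamma=\min\{L,\sqrt{\lambda/I(2)}\}.$$
Then $\mathcal E\le\lambda+\Gamma$. We choose a small constant $c_2$, then a large constant $C_2$, and finally the small constant of the theorem, which we call $c_*$.

The hypothesis on $m$ gives $m<N(1)/2$ and $N(1)\ge\lambda/(60c_*)$. By Bernstein's inequality, $|S(1)|>m$ except with probability $\delta/100$.

Define a test $E$ on ordered lists as follows. It accepts if the list has more than $m$ entries and the algorithm, fed this list, halts within $m$ queries with an output within $c_*\mathcal E$ of $W$. On the ordered set $S(1)$ from $A$, the test rejects with probability at most $1.01\delta$. It suffices to find a $t$-neighbor $A'$ with $|w(A')-W|>2c_*\mathcal E$ on which the list of arrivals up to some fixed time is accepted with probability greater than $\delta$.

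*Case 1: $\Gamma\le C_2\lambda$.* Insert an element of weight $z=\mathcal E/(100(1+C_2))\le\lambda/100$. The lists of arrivals up to time $1$ in the two instances have squared affinity $e^{-z}\ge\delta^{1/100}$. By Fact 4.1, the test accepts on $A'$ with probability at least $1.49\delta$. Also $z>2c_*\mathcal E$.

We check that $A'$ is a $t$-neighbor. Clearly $N$ increases by at most $1$. If $z>R(t)$, then $R_{A'}(t)\le2z$, and so $\operatorname{err}_{A'}(t)\le3\mathcal E$. If $z\le R(t)$, then at each time $y\le t$ the insertion adds at most $z\le R(y)$ to $R$, and at most $z/y\le V(y)$ to $V$. Formula (1) gives $I_{A'}(t)\ge I(t)/8$, and again $\operatorname{err}_{A'}(t)\le3\mathcal E$.

*Case 2: $\Gamma>C_2\lambda$.* Now $\mathcal E\le2\Gamma$. Put $\eta=c_2\Gamma/L\le c_2$, and generate $(A',S)$ by random deletion with $\theta=1+\eta$. Each of the following events has probability at least $0.99$.

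1. *The affinity satisfies $\operatorname{aff}(Q_{S,1},Q_{S,1+\eta})^2\ge\delta^{1/100}$.* The bound in Lemma 7.1 is at most $Cc_2^2\lambda$, so this follows from Markov's inequality.

2. *The deleted weight exceeds $2c_*\mathcal E$.* Each light element is deleted with probability at least $c\eta$. By (3) and Bernstein's inequality, the deleted weight is at least $c\eta L=cc_2\Gamma$, except with probability $2e^{-cc_2C_2}$.

3. *If $A'$ is nonempty, it is a $t$-neighbor.* Integrating (1) writes $I(t)$ as a sum of nonnegative terms indexed by pairs. A pair loses an element with probability at most $2\eta$. By Markov's inequality, the surviving pairs contribute at least $I(t)/2$, except with probability $4\eta$. Deletion only decreases $N$, $R$ and $V$. Hence on this event $I_{A'}(t)\ge I(t)/2$ and $\operatorname{err}_{A'}(t)\le\sqrt2\,\mathcal E$.

Let $\mathcal G$ be the intersection of these events. On $\mathcal G$, Fact 4.1 gives $Q_{S,1}(E^c)+Q_{S,1+\eta}(E)\ge2.5\delta$. Averaging, and using that $S$ has the law of $S(1)$, we get
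$$\Pr[\mathcal G\text{ holds and the test accepts}]\ge0.97\cdot2.5\delta-1.01\delta>\delta.$$
So some fixed $A'$ satisfying events 2 and 3 is accepted with probability greater than $\delta$. It is nonempty, because the test rejects the empty list. ∎

### 7.1 Tight bounds in terms of $\|p\|_3$

*Proof of Corollary 1.3.* Normalize $W=1$. For $t\le1/\|p\|_\infty$, we have $\mu_a=\Theta(p_a)$, $R(t)=\Theta(1)$, $V(t)=\Theta(1/t)$ and $N(t)=\Theta(t)$. By (1) and Fact 4.2,
$$I'(t)=\Theta\Big(t^2\sum_{\{a,b\}}p_ap_b(p_a-p_b)^2\Big)=\Theta(t^2D),\qquad\text{so}\quad I(t)=\Theta(t^3D).$$
At $t=\gamma M$ in this range, $\sqrt{\lambda/I(t)}=\Theta(\epsilon\gamma^{-3/2})$. Since $D\le\|p\|_\infty^2$, we also have $\lambda=\epsilon^2M^3D\le\epsilon^2M$.

For the upper bound, take $\gamma$ to be a large constant in Theorem 1.1.

For the lower bound, let $c_*$ be the constant of Theorem 1.2, and take $\gamma$ to be a small constant. For sufficiently small $\epsilon$, we then have $2\epsilon/c_*\le\operatorname{err}(t)\le1$ and $c_*N(t)-\lambda=\Omega(M)$. Every $t$-neighbor has total weight at most $2$, so an error above $c_*\operatorname{err}(t)$ is a relative error above $\epsilon$. Now apply Theorem 1.2. ∎

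### 7.2 Lower bound for stopping rules

An estimate can be accurate long before an algorithm can certify that it is.

**Claim 7.1.** Let $\epsilon=0.01$ and $\delta=0.1$. For every algorithm that gives $(\epsilon,\delta)$-estimates on all instances, there are arbitrarily large instances on which it reads every element with probability at least $3/4$. On the same instances, Algorithm 1 gives an $(\epsilon,\delta)$-estimate from $O(1)$ queries.

*Proof.* Let $k\ge100$ be a multiple of $20$. Let $A'$ have one element of weight $1$ and $k^2/20$ elements of weight $k^{-2}$. Form $A$ by keeping the unit element and a uniformly random set of $k$ small elements. The totals are $1.05$ and $1+1/k$, so no output is correct for both.

In either instance, the unit element comes first with probability at least $20/21$. Given this event, the first $k+1$ answers have the same law. Their total variation distance is therefore at most $1/21$. On the random $A$, the algorithm thus halts within $k+1$ queries with probability at most $2\delta+1/21<1/4$. The same holds for some fixed $A$.

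On the other hand, $N_A(t)\le1+t/k$ and $\operatorname{err}_A(t)\le\lambda/t+e^{-t}+1/k$. Apply Theorem 1.1 with a large constant $t$ and large $k$. ∎

## 8 Conclusions

Without collisions, the optimal error from about $N(t)$ weighted samples is $\lambda/t+\min\{R(t),\sqrt{\lambda/I(t)}\}$ on every instance, in the sense of Theorems 1.1 and 1.2. For flat distributions, the relevant parameter is $\|p\|_3^3-\|p\|_2^4$, the variance of the probability of a sampled element. We have not optimized the constants, and we do not show that the iterated logarithm in Theorem 1.4 is necessary. The corresponding question for higher moments is not treated here.

## References

- [AK86] G. Andreatta and G. M. Kaufman. Estimation of finite population properties when sampling is without replacement and proportional to magnitude. *J. Amer. Statist. Assoc.* 81, 1986.
- [BLM13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
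- [BMP26] A. Bhattacharya, S. Mondal and P. Pradhan. Almost instance optimal sum and moment estimation using weighted sampling. arXiv:2610.08134, 2026.
- [BNW92] P. J. Bickel, V. N. Nair and P. C. C. Wang. Nonparametric inference under biased sampling from a finite population. *Ann. Statist.* 20:853–878, 1992.
- [BT24] L. Beretta and J. Tětek. Better sum estimation via weighted sampling. *ACM Trans. Algorithms*, 2024.
- [CK08] E. Cohen and H. Kaplan. Sketch-based estimation of subpopulation-weight. arXiv:0802.3448, 2008.
- [DLSV23] T. Dang, J. C. H. Lee, M. Song and P. Valiant. Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. *NeurIPS*, 2023.
- [FS26] C. Fan and W. Shin. The matching number characterizes the query complexity of edge counting and degree moment estimation. arXiv:2610.14604, 2026.
- [Gor83] L. Gordon. Successive sampling in large finite populations. *Ann. Statist.* 11, 1983.
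- [Gor93] L. Gordon. Estimation for large successive samples with unknown inclusion probabilities. *Adv. Appl. Math.* 14, 1993.
- [HGM12] M. S. Handcock, K. J. Gile and C. M. Mar. Estimating hidden population size using respondent-driven sampling data. arXiv:1209.6241, 2012.
- [MPX07] R. Motwani, R. Panigrahy and Y. Xu. Estimating sum by weighted sampling. *ICALP*, 2007.
- [Mur57] M. N. Murthy. Ordered and unordered estimators in sampling without replacement. *Sankhyā* 18, 1957.
- [NRTT24] S. Narayanan, V. Rozhoň, J. Tětek and M. Thorup. Instance-optimality in I/O-efficient sampling and sequential estimation. arXiv:2410.14643, 2024.
- [NW82] C. M. Newman and A. L. Wright. Associated random variables and martingale inequalities. *Z. Wahrsch. Verw. Gebiete* 59, 1982.
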